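\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{An Elementary Regret Proof for Action-Centered Causal Bandits Under a Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A budgeted causal bandit must learn the effects of costly actions while an unknown baseline shifts every outcome. Lin, Yang, and Mo proved that their algorithm DR-CATE-CBwK has regret $\widetilde O(Kd\sqrt T)$ with high probability, for $K$ priced actions, context dimension $d$, and horizon $T$. Their proof combines a covariance comparison, a vector self-normalized inequality, and two further concentration arguments.

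We give a self-contained proof whose only concentration tool is the scalar martingale inequality that follows from $e^{y-y^2}\le1+y$. It is applied once to the estimation error and once to the regret. The algorithm, its parameters, and the three-term bound are unchanged. The proof also allows the noise distribution to depend on the action, so it covers Bernoulli outcomes.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A platform with a fixed promotion budget wants to spend it where offers change behavior most. The outcome of giving action $a$ to a user with context $x$ has mean $f(x)+\tau_a(x)$. Only the conditional average treatment effect (CATE) $\tau_a$ matters for the decision, and the baseline $f$ may be hard to model. \citet{lin2026action} handle this with DR-CATE-CBwK. It randomizes among plausible actions, regresses outcomes on features centered under that randomization, and prices spending through a dual variable. Their main result, Theorem~1 of that paper, bounds its regret against the fluid linear program (LP).

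The hard part of the analysis is the confidence ellipsoid. The estimation error is governed by a vector martingale $m_t=\sum_{s\le t}u_s\zeta_s$, measured in the inverse of $V_t=\alpha I+\sum_{s\le t}u_su_s^\top$. Here the residual $\zeta_s$ is biased and the feature $u_s$ is centered. The randomness that makes $m_t$ a martingale therefore also enters its normalizer. The existing proof, following \citet{krishnamurthy2018semiparametric}, introduces a conditional covariance matrix, proves concentration in a norm involving both matrices, and then compares the two matrices in every direction.

We work with the scalar $W_t=m_t^\top V_t^{-1}m_t$ throughout. With $p_t=u_t^\top V_{t-1}^{-1}m_{t-1}$, its increment is
\[
2\zeta_tp_t-p_t^2+\text{an elliptical-potential term}.
\]
The first term is a martingale difference. Because $\zeta_t$ is bounded, the second subtracts at least a fixed multiple of its \emph{realized} square. The inequality $e^{y-y^2}\le1+y$ controls exactly such sums, and it does not ask for the square to be predictable. It does ask for $p_t$ to be bounded, which the algorithm's ridge parameter guarantees for as long as the ellipsoid has been valid.

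This paper makes three contributions.

(1) It derives the confidence ellipsoid, at the prescribed ridge and radius, from one identity and one scalar inequality. No conditional covariance matrix, covering, symmetrization, mixture integral, or union bound over time is used.

(2) It bounds the regret by a second use of the same inequality and one telescoping of the dual update. These replace two separate concentration arguments and two telescopings.

(3) It obtains the full theorem with explicit constants, and without assuming that the noise is independent of the action (Theorem~\ref{thm:regret}).

\section{Related Work}
\label{sec:related}

Action-centering is due to \citet{greenewald2017action}. The BOSE algorithm of \citet{krishnamurthy2018semiparametric} combines it with elimination and attains $\widetilde O(d\sqrt T)$ regret without a budget. Its self-normalized inequality builds on the method of mixtures \citep{delapena2009theory}. \citet{kim2019contextual} put the conditional covariance into the estimator itself, which gives a different algorithm. When the centered feature is conditionally symmetric, shorter arguments are known; see the two-action case of BOSE and Appendix~G of \citet{lin2026action}. The theorem studied here also admits asymmetric sampling rules.

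General vector inequalities with an empirical normalizer were obtained by \citet{whitehouse2023time} through covering and by \citet{chugg2025variational} through a variational argument. Both pass from scalar bounds in fixed directions to all directions at once. \citet{janz2026self} proves a Bennett inequality for general bounded increments, normalized by the predictable covariance. Our argument needs a scalar bound along just one predictable direction, $V_{t-1}^{-1}m_{t-1}$.

The nearest precedent for that argument is the analysis of linear bandits by \citet{dani2008stochastic}, refined by \citet{zhou2021nearly}. We take from them the plan of expanding $W_t$ by rank-one updates, truncating the martingale, and closing an induction. They treat predictable features with centered noise and apply Freedman's inequality. The rank-one identity is standard in online regression \citep{azoury2001relative}, whose link to confidence sets is developed in \citep{abbasi2012online,chen2026self}. The inequality $\log(1+y)\ge y-y^2$ underlies the Prod algorithm \citep{cesabianchi2007improved}, and its martingale form, Lemma~\ref{lem:scalar}, is also known; see \citet{fan2015exponential} for sharper versions. What we add is the observation that these tools together handle the random features of BOSE.

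For the budget, we stop near depletion and choose the dual comparator in hindsight, as in \citet{agrawal2016linear} and \citet{balseiro2023best}. We keep two short steps from \citet{lin2026action}: the bound on the dual variable, and the bound on an active action's gap by three confidence widths. We also use the elliptical potential inequality \citep{dani2008stochastic,abbasi2011improved}. All of these steps are proved below.

\section{Problem Setting}
\label{sec:setup}

\subsection{Contexts, Outcomes, and Costs}

The action set is $\A=\{a_0,a_1,\dots,a_K\}$, where $a_0$ is the control. In round $t\le T$ the learner sees $X_t\in\R^d$, plays $A_t$, pays $c_t:=c(X_t,A_t)$, and observes $Y_t$. Let $\cF_t$ be generated by the offline inputs and the first $t$ rounds. Write $\cG_t:=\sigma(\cF_{t-1},X_t)$, $\E_{t-1}:=\E[\,\cdot\mid\cF_{t-1}]$, $\|v\|_V^2:=v^\top Vv$, and $D:=Kd$.

\begin{assumption}[Contexts]\label{ass:contexts}
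$X_t$ has law $P_X$, is independent of $\cF_{t-1}$, and satisfies $\|X_t\|_2\le L$.
\end{assumption}

\begin{assumption}[Linear effects and bounded costs]\label{ass:model}
$Y_t=f(X_t)+\tau_{A_t}(X_t)+\xi_t$ with $|f|\le F$ and $\tau_a(x)=x^\top\theta_a^\star$. Here $\theta_{a_0}^\star=0$, and $\theta^\star:=(\theta^\star_{a_1},\dots,\theta^\star_{a_K})\in\R^D$ has $\|\theta^\star\|_2\le S$. The cost function is known. The control is free, and all other costs lie in $[c_{\min},c_{\max}]$ with $c_{\min}>0$.
\end{assumption}

We take $L,S>0$, since otherwise all effects vanish and the regret is zero.

\subsection{Budget and Regret}

The budget is $B=\rho T$ with $\rho>0$, and $S_t:=\sum_{s\le t}c_s$ is the spend so far. For a randomized policy $\pi$, let $X\sim P_X$ and $A\sim\pi(\cdot\mid X)$. The fluid LP value and the regret are
\[
\OPT:=\sup_\pi\big\{\E[\tau_A(X)]:\E[c(X,A)]\le\rho\big\},
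\qquad
R(T):=\sum_{t=1}^T\big(\OPT-\tau_{A_t}(X_t)\big).
\]
Since $|\tau_a(X_t)|\le LS$, each summand has absolute value at most $2LS$.

\section{Algorithm}
\label{sec:algorithm}

We recall DR-CATE-CBwK in the form analyzed by \citet{lin2026action}, which has no exploration floor. Its parameters are a ridge $\alpha$, a radius $\beta$, and a dual step $\eta$.

\subsection{Offline Warm Start}

The offline stage returns an estimate $\hat\theta_0$ with $\|\hat\theta_0\|_2\le S$, a baseline estimate with $|\hat f|\le F$, and an initial price $\lambda_1\in[0,LS/c_{\min}]$. How they are computed plays no role in the proof.

\subsection{Online Selection and Updates}

Let $z_t(a_j)\in\R^D$ hold $X_t$ in block $j$ and zeros elsewhere, and let $z_t(a_0)=0$. Then $\tau_a(X_t)=z_t(a)^\top\theta^\star$. Starting from $V_0=\alpha I$, round $t$ uses the scores and widths
\[
\hat s_t(a):=z_t(a)^\top\hat\theta_{t-1}-\lambda_tc(X_t,a),
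\qquad
\omega_t(a,a'):=\|z_t(a)-z_t(a')\|_{V_{t-1}^{-1}}.
\]
The affordable set is $\A_t:=\{a:c(X_t,a)\le B-S_{t-1}\}$, and the active set is
\begin{equation}
\cB_t:=\big\{a\in\A_t:\ \hat s_t(a')-\hat s_t(a)\le2\beta\,\omega_t(a,a')\ \text{ for all }a'\in\A_t\big\}.
\label{eq:active}
\end{equation}
The action $A_t$ is drawn from a $\cG_t$-measurable law $\pi_t$ on $\cB_t$. In particular $S_t\le B$ and $a_0\in\A_t$ on every path. Put
\[
\bar z_t:=\sum_a\pi_t(a)z_t(a),\qquad u_t:=z_t(A_t)-\bar z_t,\qquad g_t:=Y_t-\hat f(X_t).
\]
The updates are
\begin{equation}
V_t=V_{t-1}+u_tu_t^\top,\qquad
\tilde\theta_t=V_t^{-1}\Big(\alpha\hat\theta_0+\sum_{s\le t}u_sg_s\Big),\qquad
\lambda_{t+1}=[\lambda_t+\eta(c_t-\rho)]_+,
\label{eq:updates}
\end{equation}
and $\hat\theta_t$ is the $V_t$-norm projection of $\tilde\theta_t$ onto $\{\theta:\|\theta\|_2\le S\}$.

\section{Theoretical Analysis}
\label{sec:theory}

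Fix $\delta\in(0,1)$, and write $\Delta_t:=\|u_t\|_{V_{t-1}^{-1}}^2$ and $w_t:=\E[\Delta_t\mid\cG_t]$. Three more conditions enter the theorem.

\begin{assumption}[Bounded centered noise]\label{ass:noise}
$|\xi_t|\le\Xi$ and $\E[\xi_t\mid\cG_t,A_t]=0$.
\end{assumption}

\citet{lin2026action} require in addition that $\xi_t$ be independent of $A_t$ given $\cG_t$. Bernoulli outcomes with mean $f(X_t)+\tau_{A_t}(X_t)$ generally violate that requirement, but satisfy Assumption~\ref{ass:noise} with $\Xi=1$. All other assumptions are theirs.

\begin{assumption}[Coverage]\label{ass:coverage}
For a constant $\kappa_0>0$, every pair $a,a'\in\cB_t$ satisfies $\omega_t(a,a')^2\le w_t/\kappa_0$.
\end{assumption}

For example, a fair coin between two active actions at maximal width gives $\kappa_0=1/4$.

\begin{assumption}[Offline radius]\label{ass:offline}
The offline inputs include $\bar\eta\in[0,2S]$ with $\PP(\|\hat\theta_0-\theta^\star\|_2\le\bar\eta)\ge1-\delta/5$.
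\end{assumption}

\subsection{Regret Decomposition}

\begin{theorem}[Regret]\label{thm:regret}
Suppose Assumptions~\ref{ass:contexts}--\ref{ass:offline} hold. Let $H:=\Xi+2F+LS$ and
\[
q:=4D\log(9T)+8\log(20T/\delta),\qquad
h:=27D\log(1+2T/D)+54\log(20T/\delta).
\]
Run the algorithm with $\alpha=4L^2q$, $\beta=H\sqrt h+\sqrt\alpha\,\bar\eta$, and $\eta=\eta_0/\sqrt T$, where $\eta_0>0$. For every $T\ge1$, with probability at least $1-\delta$ over the offline and online data,
\begin{equation}
R(T)\le C_1D\sqrt T\log\tfrac{KT}{\delta}+C_2\sqrt T+C_3D\sqrt T\,\bar\eta\log\tfrac{KT}{\delta}.
\label{eq:regret}
\end{equation}
Here $C_1=612H/\sqrt{\kappa_0}$ and $C_3=408L/\sqrt{\kappa_0}$. The constant $C_2$, given in the proof, depends only on $H$, $LS$, $c_{\min}$, $c_{\max}$, $\rho$, $\eta_0$, and $\log(1/\delta)$.
\end{theorem}

The three terms are the online, dual, and warm-start terms of \citet{lin2026action}. The radius $\bar\eta=2S$ is always valid and gives $\widetilde O(D\sqrt T)$. If $n_{\mathrm{off}}$ offline samples certify $\bar\eta=\widetilde O(\sqrt{D/n_{\mathrm{off}}})$, the last term is $\widetilde O(D^{3/2}\sqrt{T/n_{\mathrm{off}}})$.

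The proof uses one concentration inequality, whose short derivation is in Appendix~\ref{app:scalar}.

\begin{lemma}[Scalar martingale inequality]\label{lem:scalar}
Let $Q,\ell>0$ be constants, and let $y_t$ be $\cF_t$-measurable with $|y_t|\le Q/2$. With probability at least $1-e^{-\ell}$, for all $n\le T$,
\[
\sum_{t\le n}y_t\le\sum_{t\le n}\Big(\E_{t-1}y_t+\frac{y_t^2}{Q}\Big)+Q\ell.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Condition on offline inputs for which $\|\hat\theta_0-\theta^\star\|_2\le\bar\eta$, and set $\ell:=\log(5/\delta)$. The parameter choices and $\|u_t\|_2\le2L$ give
\begin{equation}
h\le9q,\qquad
\beta/\sqrt q\le3H+2L\bar\eta\le7H,\qquad
\Delta_t\le1/q\le1/4.
\label{eq:params}
\end{equation}
We have $\det V_t=(1+\Delta_t)\det V_{t-1}$ and $\operatorname{tr}V_T\le\alpha(D+T)$. Using $x\le(1+x)\log(1+x)$, and then AM--GM on the eigenvalues of $V_T$,
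\begin{equation}
\sum_{t\le T}\Delta_t\le\tfrac54\log\frac{\det V_T}{\det V_0}\le\Gamma:=\tfrac54D\log(1+T/D).
\label{eq:potential}
\end{equation}

\emph{Step 1: confidence.}
Define
\[
\zeta_t:=\frac{g_t-u_t^\top\theta^\star}{H}
=\frac{f(X_t)-\hat f(X_t)+\bar z_t^\top\theta^\star+\xi_t}{H}\in[-1,1].
\]
Apart from $\xi_t$, the last numerator is $\cG_t$-measurable. So $\E[u_t\mid\cG_t]=0$ and Assumption~\ref{ass:noise} give $\E_{t-1}[u_t\zeta_t]=0$. Let
\[
m_t:=\sum_{s\le t}u_s\zeta_s,\qquad
W_t:=\|m_t\|_{V_t^{-1}}^2,\qquad
p_t:=u_t^\top V_{t-1}^{-1}m_{t-1}.
\]
Substituting $V_t^{-1}=V_{t-1}^{-1}-V_{t-1}^{-1}u_tu_t^\top V_{t-1}^{-1}/(1+\Delta_t)$ yields
\begin{equation}
\begin{aligned}
W_t-W_{t-1}
&=2\zeta_tp_t+\zeta_t^2\Delta_t-\frac{(p_t+\zeta_t\Delta_t)^2}{1+\Delta_t}\\
&=2\zeta_tp_t-p_t^2+\frac{\Delta_t}{1+\Delta_t}(\zeta_t-p_t)^2.
\end{aligned}
\label{eq:identity}
\end{equation}
If $W_{t-1}\le h$, Cauchy--Schwarz gives $p_t^2\le\Delta_tW_{t-1}\le h/q\le9$, and the last term of Eq.~\eqref{eq:identity} is at most $16\Delta_t$.

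Apply Lemma~\ref{lem:scalar} with $Q=12$ to $y_t:=2\zeta_tp_t\one\{W_{t-1}\le h\}$. These variables satisfy $|y_t|\le6$, $\E_{t-1}y_t=0$, and $y_t^2/Q\le p_t^2$. Hence, with probability at least $1-\delta/5$, we have $\sum_{t\le n}(y_t-p_t^2)\le12\ell$ for all $n\le T$. On this event, if $W_0,\dots,W_{n-1}\le h$, summing Eq.~\eqref{eq:identity} from $W_0=0$ gives
\[
W_n\le12\ell+16\Gamma=12\log(5/\delta)+20D\log(1+T/D)\le h.
\]
By induction, $W_t\le h$ for all $t\le T$ on this event.

By Eq.~\eqref{eq:updates}, $V_t(\tilde\theta_t-\theta^\star)=Hm_t+\alpha(\hat\theta_0-\theta^\star)$. Projection onto a convex set containing $\theta^\star$ does not increase the distance to $\theta^\star$. Since $V_t\succeq\alpha I$, on every path
\begin{equation}
W_t\le h\quad\Longrightarrow\quad
\|\hat\theta_t-\theta^\star\|_{V_t}\le H\sqrt h+\sqrt\alpha\,\bar\eta=\beta.
\label{eq:confidence}
\end{equation}

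\emph{Step 2: the budget.}
This step holds on every path. The price can rise only when $A_t\ne a_0$. In that case the test in Eq.~\eqref{eq:active} against $a_0$ gives
\[
\lambda_tc_{\min}\le LS+2\beta L/\sqrt\alpha=LS+\beta/\sqrt q\le8H.
\]
Therefore $0\le\lambda_t\le\Lambda:=8H/c_{\min}+\eta_0c_{\max}$ for all $t\le T+1$. With $G:=c_{\max}+\rho$, the Lagrangian regret
\[
r_t:=\OPT-\tau_{A_t}(X_t)+\lambda_t(c_t-\rho)
\qquad\text{satisfies}\qquad
|r_t|\le M:=2LS+\Lambda G.
\]

The rounds with $B-S_{t-1}\ge c_{\max}$ form an initial segment $1,\dots,N$, possibly empty. If $N<T$, then $B-S_N<c_{\max}$, which means $\rho(T-N)<c_{\max}+\sum_{t\le N}(c_t-\rho)$. Set $\mu:=2LS/\rho$ in that case, and $\mu:=0$ if $N=T$. The rounds after $N$ add at most $2LS(T-N)$ to the regret, so in both cases
\[
R(T)\le\sum_{t\le N}r_t+\sum_{t\le N}(\mu-\lambda_t)(c_t-\rho)+\mu c_{\max}.
\]
Because $\mu\ge0$, we have $|\lambda_{t+1}-\mu|\le|\lambda_t+\eta(c_t-\rho)-\mu|$. Squaring gives
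\[
2\eta(\mu-\lambda_t)(c_t-\rho)\le(\lambda_t-\mu)^2-(\lambda_{t+1}-\mu)^2+\eta^2G^2.
\]
The differences of squares telescope to at most $\lambda_1^2+2\mu\lambda_{N+1}\le\Lambda^2+2\mu\Lambda$. Thus
\begin{equation}
R(T)\le\sum_{t\le N}r_t+C_0\sqrt T,\qquad
C_0:=\frac{\Lambda^2}{2\eta_0}+\frac{\eta_0G^2}{2}+\frac{2LS}{\rho}\Big(\frac{\Lambda}{\eta_0}+c_{\max}\Big).
\label{eq:budget}
\end{equation}

\emph{Step 3: one round.}
Let $J_t:=\one\{W_{t-1}\le h,\ B-S_{t-1}\ge c_{\max}\}$, which is $\cF_{t-1}$-measurable, and suppose $J_t=1$. Then every action is affordable. Let $a_t^\star$ maximize the true score $s_t(a):=\tau_a(X_t)-\lambda_tc(X_t,a)$ over $\A$.

By Eq.~\eqref{eq:confidence}, $\hat s_t(a)-\hat s_t(a')$ is within $\beta\,\omega_t(a,a')$ of $s_t(a)-s_t(a')$ for every pair. So $a_t^\star\in\cB_t$. Since also $A_t\in\cB_t$, Eq.~\eqref{eq:active}, coverage, and AM--GM give in turn
\[
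s_t(a_t^\star)-s_t(A_t)\le3\beta\,\omega_t(a_t^\star,A_t)\le3\beta\sqrt{w_t/\kappa_0}
\le b\sqrt T\Big(w_t+\frac qT\Big),
\qquad b:=\frac{3\beta}{2\sqrt{\kappa_0q}}.
\]
The price $\lambda_t\ge0$ is $\cF_{t-1}$-measurable and $X_t$ is a fresh draw from $P_X$. Any policy with expected cost at most $\rho$ therefore has value at most $\lambda_t\rho+\E_{t-1}s_t(a_t^\star)$, and the same bound holds for $\OPT$. As $r_t=\OPT-\lambda_t\rho-s_t(A_t)$ and $\E_{t-1}w_t=\E_{t-1}\Delta_t$, we obtain
\begin{equation}
\E_{t-1}\Big[\frac{r_t}{\sqrt T}-b\Delta_t\Big]\le\frac{bq}{T}\qquad\text{on }\{J_t=1\}.
\label{eq:drift}
\end{equation}

\emph{Step 4: summation.}
Apply Lemma~\ref{lem:scalar} with $Q=2(M+b)$ to $y_t:=J_t(r_t/\sqrt T-b\Delta_t)$. We have $|y_t|\le Q/2$, and $\E_{t-1}y_t\le bq/T$ by Eq.~\eqref{eq:drift}. Also
\[
\frac{y_t^2}{Q}\le\frac{M^2/T+b^2\Delta_t^2}{M+b}\le\frac MT+b\Delta_t.
\]
Hence $\sum_{t\le T}y_t\le bq+M+b\Gamma+2(M+b)\ell$ with probability at least $1-\delta/5$. On the event of Step~1, $J_t=\one\{t\le N\}$. On both events, Eq.~\eqref{eq:potential} gives
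\[
\frac1{\sqrt T}\sum_{t\le N}r_t\le b(q+2\Gamma+2\ell)+M(1+2\ell)\le2bq+3M\ell,
\]
where we used $2\Gamma+2\ell\le q$ and $\ell\ge1$. Put $C_2:=C_0+3M\ell$. By Eqs.~\eqref{eq:budget} and~\eqref{eq:params},
\begin{equation}
R(T)\le3\beta\sqrt{qT/\kappa_0}+C_2\sqrt T
\le(9H+6L\bar\eta)\,q\sqrt{T/\kappa_0}+C_2\sqrt T.
\label{eq:explicit}
\end{equation}
Counting the offline event, this fails with probability at most $3\delta/5$.

For $T\ge2$ we have $\log(9T)\le5\log T$ and $\log(20T/\delta)\le6\log(T/\delta)$. So $q\le68D\log(KT/\delta)$, and Eq.~\eqref{eq:regret} follows. For $T=1$ it holds because $R(1)\le2LS\le C_2$.
\end{proof}

\subsection{Comparison With the Original Proof}

Table~\ref{tab:comparison} lists the steps that change. Most of the saving is in Step~1, which proves the estimate that \citet{lin2026action} import from Lemmas 14, 16, and 17 of \citet{krishnamurthy2018semiparametric}. The rest comes from subtracting the realized potential $\Delta_t$ inside the regret increment, so that $\sum_tw_t$ never has to be bounded, and from the comparator $\mu$.

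\begin{table}[ht]
\centering
\small
\caption{Steps of the original proof and their replacements.}
\label{tab:comparison}
\begin{tabular}{p{0.16\linewidth}p{0.46\linewidth}p{0.27\linewidth}}
\toprule
Task & Original proof & This proof\\
\midrule
Confidence & Vector self-normalized inequality; comparison of realized and conditional covariance matrices; union bounds over time & Eq.~\eqref{eq:identity}, Lemma~\ref{lem:scalar}, and induction\\[3pt]
Lagrangian regret & Azuma--Hoeffding for the benchmark; a separate supermartingale for $\sum_tw_t$ & Lemma~\ref{lem:scalar}\\[3pt]
Budget & One telescoping for dual regret and another for spend & One telescoping\\
\bottomrule
\end{tabular}
\end{table}

We have not optimized the constants. For instance, our $C_2$ grows like $\log(1/\delta)$, where Azuma--Hoeffding gives $\sqrt{\log(1/\delta)}$. The original theorem allows either dependence.

\section{Conclusion}
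\label{sec:conclusion}

The regret theorem for DR-CATE-CBwK follows from elementary algebra and two uses of one scalar martingale inequality. The ridge recursion already contains the realized square that this inequality needs, so the dependence of the design on the sampled action requires no separate treatment. The argument applies to every sampling rule with coverage and to any bounded noise that is centered given the action. Step~1 uses neither the budget nor the context distribution, so it can also be used for semiparametric bandits without a budget.

\appendix
\section{Proof of Lemma~\ref{lem:scalar}}
\label{app:scalar}

\begin{proof}
Dividing by $Q$, assume $Q=1$. The function $\log(1+y)-y+y^2$ vanishes at $0$ and has derivative $y(1+2y)/(1+y)$, so it is nonnegative for $y\ge-1/2$. Hence
\[
\E_{t-1}e^{y_t-y_t^2}\le1+\E_{t-1}y_t\le e^{\E_{t-1}y_t}.
\]
It follows that $Z_n:=\exp\sum_{t\le n}(y_t-y_t^2-\E_{t-1}y_t)$ is a nonnegative supermartingale with $Z_0=1$. Stop it when it first exceeds $e^\ell$, or at $T$ if it never does. The stopped value has mean at most $1$, so Markov's inequality gives $\PP(\max_{n\le T}Z_n>e^\ell)\le e^{-\ell}$. This last step is Ville's inequality. Taking logarithms proves the lemma.
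\end{proof}

\end{document}
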